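\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\Half}{\mathrm{HALF}}
\newcommand{\need}{\mathsf{need}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\On}{\mathsf{On}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\Attr}{\mathrm{Attr}}

\title{On the quantum complexity of solving\\ Subtraction games with returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Subtraction game with $n$ positions and $m$ possible moves can be solved with $O(\sqrt{nm}\log n)$ quantum queries to its matrix of moves. We ask what remains of this speedup when stones may also be returned to the heap and infinite plays are judged by a parity condition.

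For every $\varepsilon>0$, we prove that such games with $O(n^{1/4})$ priorities require $\Omega(n^{13/8-\varepsilon})$ quantum queries in the worst case. Parity games thus have polynomially larger quantum query complexity than games on DAGs.

For sparse games the polynomial speedup disappears. In the worst case $\Omega(m^{1-\varepsilon})$ queries are required for $m\le n^{4/3}$ with two priorities (B\"uchi games), and for $m\le n^{3/2}$ with a number of priorities that depends only on $\varepsilon$.

We also show that dense games with a fixed number of priorities retain a polynomial speedup. Our upper and lower bounds for dense games do not match.
\end{abstract}

\section{Introduction}

Khadiev and Kravchenko \cite{kk} combined dynamic programming with Grover's search to solve any game on a DAG with $n$ positions and $m$ moves in $O(\sqrt{nm}\log n)$ queries. For a Subtraction game, given by a triangular $n\times n$ matrix, this is $O(n^{3/2}\log n)$ against the classical $\Theta(n^2)$. The method extends to many players \cite{kksk}, and the tight bound $\Theta(n^{3/2})$ is reported in \cite{senge}.

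Here we drop the requirement that the matrix be triangular, so that a play may last forever. If infinite plays are draws, the speedup survives (Theorem~\ref{th:algo}). If they are judged by a parity condition, we obtain parity games, a central class in algorithmic game theory. The winner still needs only one move in each position, so one might hope that about $n$ searches still suffice. We show that they do not. For every $\varepsilon>0$ we prove the following worst-case bounds on bounded-error quantum query complexity.
\begin{itemize}
\item With the whole matrix unknown and $O(n^{1/4})$ priorities, $\Omega(n^{13/8-\varepsilon})$ queries are needed (Theorem~\ref{th:dense}).
\item With $m$ possible moves, $\Omega(m^{1-\varepsilon})$ queries are needed if $m\le n^{4/3}$ and there are two priorities, or if $m\le n^{3/2}$ and the number of priorities is a large enough constant (Theorem~\ref{th:sparse}). Reading the entire input is then nearly optimal.
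\item With adjacency lists, $\Omega(n^{5/3-\varepsilon})$ queries are needed for two priorities, and $\Omega(n^{7/4-\varepsilon})$ for a large enough constant number of them (Corollary~\ref{cor:lists}).
\end{itemize}
We know of no earlier quantum query lower bounds for these games beyond those inherited from acyclic games and graph reachability.

The proofs use cycles to recycle positions. A long computation is divided into stages. Each stage has about as many input bits as the game has positions, but its result has a much shorter certificate. Only the positions that check this certificate are reserved, and the others serve later stages. The certificate is thus used to decide which positions may read it. The rule for infinite plays makes this circular definition work.

Several ingredients come from earlier work. Our hard function is a compressed version of a cheat sheet function of Aaronson, Ben-David and Kothari \cite{abk}. Cheat sheets were used to make certificates unambiguous in \cite{akk}. The compression resembles Maurer's cipher \cite{maurer}, and its analysis uses the Fourier view of queries from \cite{zhandry}. Lemma~\ref{lem:mux} uses Behrend's spheres \cite{behrend} to obtain many large induced matchings, as in \cite{ams}. Rivest \cite{rivest} showed that feedback can save gates, and Abbott, Mhalla and Pocreau \cite{amp} showed that cyclic dependence can save classical queries.

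\section{Definitions}

We write $[k]=\{1,\dots,k\}$. Logarithms are binary, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

\subsection{Subtraction games with returns}

Let $\Gamma$ be an arbitrary binary $n\times n$ matrix. A player who faces $j$ stones may leave $i$ stones iff $\Gamma_{j,i}=1$, where $i\ge j$ is now allowed. The heap starts with $n$ stones. Players Even and Odd alternate, Even moves first, and a player without a move loses.

Each pair $(j,P)$ of a position and a player to move has a \emph{priority} in $\{0,\dots,d-1\}$. Even wins an infinite play iff the largest priority that occurs infinitely often is even. For a strictly lower triangular $\Gamma$ the priorities are irrelevant, and we recover the games of \cite{kk}.

The pairs $(j,P)$ are the vertices of an ordinary parity game, which is a B\"uchi game when $d=2$. To remove dead ends, add two looping sinks and let every vertex move to the sink where its owner loses. Each entry of the resulting adjacency matrix is a constant or an entry of $\Gamma$. Our lower bounds therefore hold for ordinary parity games. They also hold for mean-payoff and discounted games, since the standard reductions keep the graph \cite{jurdzinski,zp}.

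\subsection{Winning function}

Let $\textsc{Win}(\Gamma)=1$ iff Even has a winning strategy. An algorithm knows the priorities and a set $E$ of \emph{possible moves}, outside which $\Gamma$ is zero. It queries the entries in $E$. We write $Q(f)$ for the bounded-error quantum query complexity of $f$. We write $Q_d(n,m)$ for the maximum of $Q(\textsc{Win})$ over all assignments of $d$ priorities and all $E$ with $|E|\le m$.

The positive-weight adversary method cannot prove more than $O(\sqrt{nm})$ here. Indeed, associate with $\Gamma$ a distribution that spreads half of its mass over $E$ and half over the at most $n$ moves of a positional winning strategy. If two games have different winners, then some move of one of the two strategies is missing from the other game. The minimax form of the method \cite{ss} now gives the claim.

We use the following known results.
\begin{itemize}
\item[(F1)] $Q(f\circ g)=\Omega(Q(f)Q(g))$ for partial Boolean functions $f,g$, with an absolute constant \cite{hls,lmrss,kimmel}; see \cite[Theorem~7]{abk}.
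\item[(F2)] $Q(\XOR_T)=\Omega(T)$ \cite{bbcmw}. Computing the OR of $\ell$ bits that contain at most one $1$ takes $\Omega(\sqrt\ell)$ queries. So does computing $\Half_\ell$, which asks which half of an $\ell$-bit string contains its unique $1$ \cite{bbbv}.
\item[(F3)] For infinitely many $N$ there is a total function $\varphi$ on $N$ bits with certificate complexity $C(\varphi)=\tilde O(\sqrt N)$ and $Q(\varphi)=\tilde\Omega(N)$ \cite[Section~4.1]{abk}.
\item[(F4)] Computing $H$ independent copies of $\varphi$, with success probability at least $(3/4)^{H/2}$ on every input, takes $\Omega(H\,Q(\varphi))$ queries \cite[Theorem~1.1]{lr}.
\item[(F5)] Suppose that a randomized algorithm computes $f$ with at most $m$ queries, and that on every input at most $M\ge1$ of the answers are $1$ in expectation. Then $Q(f)=O(\sqrt{mM})$ \cite{linlin}.
\end{itemize}

\subsection{Networks and their solutions}

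A \emph{network} consists of AND, OR and NOT gates, with unbounded fan-in and with cycles allowed. An empty AND is the constant $1$, and an empty OR is the constant $0$. Every gate has a nonnegative integer \emph{rank}, which is $0$ unless stated otherwise.

One true argument \emph{forces} an OR gate to $1$. Its arguments force it to $0$ if all of them are false. AND gates are dual, and a NOT gate is forced by its argument. We also say that given values force a gate if repeated use of these rules gives it a value. Note that a gate may be forced while some of its arguments have no value.

A \emph{solution} gives values to some of the gates. For each such gate it selects valued arguments, its \emph{reasons}, that force its value. We draw an arc from each gate to each of its reasons and require that
\begin{equation}\label{eq:cycle}
\begin{gathered}
\text{on every cycle of reasons the largest rank is positive,}\\
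\text{and all gates of that rank on the cycle are true.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:game}
A network with an output gate and ranks at most $K$ can be converted into a game with $K+1$ priorities. Each gate gives at most three positions and at most two fixed moves, and each wire gives one move. If a solution gives the output the value $b$, then $\textsc{Win}=b$.
\end{lemma}
\begin{proof}
For each gate $g$ take positions $g,\bar g$ and the move $\bar g\to g$. If $g$ is an OR, add a move $g\to\bar a$ for each argument $a$. If $g=\neg a$, add $g\to a$. If $g$ is an AND, add a position $g'$, the move $g\to g'$, and a move $g'\to a$ for each argument $a$. The play starts at the output. If $g$ has rank $\rho>0$, the priority of $(g,P)$ is whichever of $\rho-1,\rho$ has the parity of $P$. All other priorities are $0$.

Give the position $g$ the value of the gate, and give $\bar g$ and $g'$ the opposite value. From a position of value $1$ one can move to a position of value $0$, following a reason. From a position of value $0$ every move leads to a position of value $1$, and every move along a wire follows a reason.

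Let $P$ be Even if $b=1$ and Odd otherwise, and let $P$ follow reasons. Then $P$ is to move exactly at the positions of value $1$, and is never stuck. In an infinite play, the gates visited infinitely often are strongly connected by reasons. By \eqref{eq:cycle} their largest rank $\rho$ is positive, and $P$ is to move at all those of rank $\rho$. The priority there has the parity of $P$ and is at least $\rho-1$. All other recurring priorities are at most $\rho-1$. Hence $P$ wins.
\end{proof}

\section{A hard function with short certificates}

\begin{lemma}\label{lem:g}
For infinitely many $B$ there is a partial Boolean function $g$ on $B$ bits with $Q(g)=\tilde\Omega(B)$ and the following property. Its domain is a union of pairwise disjoint subcubes, each of which fixes $\tilde O(\sqrt B)$ bits, and $g$ is constant on each of them.
\end{lemma}
\begin{proof}
Take $\varphi$ from (F3) with $N$ large. Put $H=40\lceil\log N\rceil$ and $k=3(H+\lceil\log N\rceil+2)$. The input consists of $H$ inputs $x=(x^1,\dots,x^H)$ of $\varphi$ and a table $Z$ of bits indexed by $[k]\times\ZZ_N$. Thus $B=(H+k)N$. The \emph{key} of $x$ is $\kappa(x)=(\varphi(x^1),\dots,\varphi(x^H))$.

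A \emph{message} is a secret bit followed by a list of $H\,C(\varphi)$ positions of $x$. Its length $\lambda$ is $\tilde O(\sqrt N)$, so $\lambda\le N$. For each key $\kappa$ we shall choose offsets $a_1(\kappa),\dots,a_k(\kappa)\in\ZZ_N$. The sets
\[
S_j(\kappa)=\{(i,a_i(\kappa)+j): i\in[k]\},\qquad j\in[\lambda],
\]
are pairwise disjoint. The $j$th bit of the message of $(x,Z)$ is the parity of $Z$ on $S_j(\kappa(x))$.

The input $(x,Z)$ is in the domain if the bits of $x$ at the positions listed in its message determine the key. In that case $g(x,Z)$ is the secret bit. Fixing these bits of $x$ and the $k\lambda$ cells that encode the message gives a subcube inside the domain, on which $g$ is constant. Every point of this subcube gives the same subcube, so distinct subcubes are disjoint.

\emph{The offsets.} A set $A$ of cells \emph{touches} $\kappa$ if $|A\cap S_j(\kappa)|\ge k/3$ for some $j$. Choose all offsets independently and uniformly, and fix $A$ with $|A|\le N$. Recall that if independent events have total probability at most $\mu$, then $u$ or more of them occur with probability at most $\mu^u/u!$.

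The expected size of $A\cap S_j(\kappa)$ is at most $1$. So $A$ touches $\kappa$ with probability at most $\lambda/(k/3)!\le2^{-H-1}$, independently for different keys. It therefore touches $N^2$ or more keys with probability at most $2^{-N^2}$. There are at most $2^{kN}$ sets $A$. We may thus fix offsets for which every set of at most $N$ cells touches fewer than $N^2$ keys.

\emph{The lower bound.} Consider an algorithm for $g$ that makes $q\le N$ phase queries. Fix any $x$ and let $\kappa=\kappa(x)$. The state after $t$ queries is a function of $Z$, of the form
\[
\psi_t(Z)=\sum_{|A|\le t}\chi_A(Z)\,v_{t,A},\qquad \chi_A(Z)=(-1)^{\sum_{e\in A}Z_e}.
\]
Write $\psi_t=U_t\psi_{t-1}$, where $U_t$ acts unitarily for each $Z$.

Fix a list that certifies the key of $x$. Let $\|\cdot\|$ be the $L^2$ norm for uniform $Z$. For $b\in\{0,1\}$, let $\|\cdot\|_{(b)}$ be the $L^2$ norm for $Z$ conditioned to encode this list and the secret $b$. Each $U_t$ preserves all three norms.

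Call $A$ \emph{light} if $|A\cap S_j(\kappa)|<k/2$ for all $j$. The symmetric difference of two distinct light sets is not a union of sets $S_j(\kappa)$. Hence the characters of light sets remain orthonormal after conditioning, and the three norms agree on their span.

Let $\Pi$ delete the terms whose set $A$ touches $\kappa$, and put $\eta=\max_t\|(1-\Pi)\psi_t\|$. Define
\[
\phi_0=\psi_0,\qquad \phi_t=\Pi U_t\phi_{t-1},\qquad e_t=(1-\Pi)U_t\phi_{t-1}.
\]
The identity $\psi_t-\phi_t=(1-\Pi)\psi_t+\Pi U_t(\psi_{t-1}-\phi_{t-1})$ gives $\|\psi_t-\phi_t\|\le t\eta$. It follows that $\|e_t\|\le\eta+(t-1)\eta=t\eta$.

A query changes a set by at most one cell, so both $e_t$ and $\phi_t$ lie in the span of light characters. From $\psi_t-\phi_t=U_t(\psi_{t-1}-\phi_{t-1})+e_t$ we now get
\[
\|\psi_q-\phi_q\|_{(b)}\le\sum_{t\le q}\|e_t\|\le q^2\eta .
\]
The accepting part of $\phi_q$ has the same norm for $b=0$ and $b=1$. Since the algorithm computes the secret, $\sqrt{2/3}-\sqrt{1/3}\le2q^2\eta$. Hence $\eta\ge1/(10q^2)$ for every $x$.

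This lets us guess the key with queries to $x$ alone. Keep a uniform superposition over $Z$ in an extra register, and run the algorithm for a uniformly random number $t\in[q]$ of queries. Measure the register in the Hadamard basis to obtain a set $A$. It touches $\kappa(x)$ with probability at least $\eta^2/q$. Output a random key touched by $A$, if there is one. For every $x$ this succeeds with probability at least $1/(100N^7)\ge(3/4)^{H/2}$. By (F4), $q=\tilde\Omega(N)$.
\end{proof}

From now on $\delta>0$ is a small constant, on which other constants may depend.

\begin{lemma}\label{lem:G}
There is a constant $B$ such that, for every power $r$ of $B$, there is a partial function $G_r$ on $r$ bits with $Q(G_r)\ge r^{1-\delta}$. There is also an acyclic circuit with $O(r)$ gates and wires, $r$ inputs, and outputs $\out,\need_1,\dots,\need_r$, with the following property. Every $y$ in the domain has a set $K(y)$ of at most $s=\lfloor r^{1/2+\delta}\rfloor$ coordinates such that the bits $y_i$, $i\in K(y)$, alone force $\out$ to $G_r(y)$ and force $(\need_i)_i$ to the indicator vector of $K(y)$.
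\end{lemma}
\begin{proof}
Let $G_r$ be a complete $B$-ary tree of copies of $g$. For $B$ large, (F1) gives the bound on $Q(G_r)$, and each subcube of $g$ fixes at most $B^{1/2+\delta}$ bits. Call the root \emph{needed}. The values of the children of a needed node lie in a unique subcube, and we call the children fixed by that subcube needed. Let $K(y)$ be the set of needed leaves.

At every node, put one AND gate for each subcube of $g$, testing membership in it. The value of the node is the OR of the tests of the subcubes where $g=1$. The $\need$ gate of the root is $1$. The $\need$ gate of a child is the AND of its parent's $\need$ gate and the OR of the tests of the subcubes that fix this child.

Two disjoint subcubes disagree on a coordinate that both fix. So, at a needed node, the values of the needed children force all the tests. By induction from the leaves, the values and tests of all needed nodes are forced. By induction from the root, all $\need$ gates are forced.
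\end{proof}

Both lower bounds use the following \emph{dispatcher}, which lets $T$ copies of $G_r$ share their input devices. Let $T$ be a power of $B$, $r=T^2$ and $L=\lceil r^{2\delta}\rceil$. Index the inputs of $G_r$ by $\ZZ_r$, and choose independent uniform shifts $h_1,\dots,h_T\in\ZZ_r$. The \emph{home} of a pair $(t,i)$ is $i+h_t$.

For every \emph{stage} $t\in[T]$ take a copy of the circuit of Lemma~\ref{lem:G}, with inputs $V_{t,i}$ and outputs $\out_t$ and $\need_{t,i}$. The output of the dispatcher is the parity of the gates $\out_t$. The \emph{register} $R_{t,i}$ is an OR gate of positive rank whose only argument is $\need_{t,i}$.

There will be $rL$ subnetworks called \emph{units}. Unit $(x,l)\in\ZZ_r\times[L]$ has an output $O^x_l$. For $x=i+h_t$ define
\begin{align*}
C^x_{t,l}&=C^x_{t-1,l}\lor(C^x_{t-1,l-1}\land R_{t,i}),\\
A^x_{t,l}&=R_{t,i}\land C^x_{t-1,l-1}\land\neg C^x_{t-1,l},\\
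V_{t,i}&=\textstyle\bigvee_l\,(A^x_{t,l}\land O^x_l),
\end{align*}
where $C^x_{t,0}=1$ for $t\ge0$ and $C^x_{0,l}=0$ for $l>0$. Without its units the dispatcher has $O(TrL)$ gates and wires.

Fix inputs $y_1,\dots,y_T$ in the domain of $G_r$. Call $(t,i)$ \emph{needed} if $i\in K(y_t)$. The $l$th needed pair with home $x$, in order of $t$, \emph{owns} the unit $(x,l)$.

\begin{lemma}\label{lem:disp}
For large $r$, every needed pair owns a unit with probability at least $1-r2^{-L}$. Assume that this happens, and fix $t$. Suppose that the registers of earlier stages are $1$ for needed pairs and $0$ for the others, and that the registers of the needed pairs of stage $t$ are $1$.
\begin{enumerate}
\item If $(t,i)$ owns $(x,l)$, then these values force $A^x_{t,l}=1$, $A^x_{t,l'}=0$ for all $l'\ne l$, and $A^x_{t',l}=0$ for all $t'\ne t$.
\item If, in addition, the unit of each needed pair $(t,i)$ has output $y_{t,i}$, then $\out_t$ and all $\need_{t,i}$ are forced to their correct values.
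\end{enumerate}
\end{lemma}
\begin{proof}
The number of needed pairs with a given home is a sum of independent indicators, with mean at most $Ts/r\le r^\delta$. It reaches $L$ with probability at most $(er^\delta/L)^L\le2^{-L}$.

The gate $C^x_{t',l}$ says that at least $l$ of the first $t'$ registers with home $x$ are true. If $(t,i)$ owns $(x,l)$, then the first $t$ of these registers have values. This forces all $C^x_{t',l'}$ and $A^x_{t',l'}$ with $t'\le t$. Also $C^x_{t,l}=1$ forces $C^x_{t',l}=1$ for all $t'\ge t$, and hence $A^x_{t',l}=0$ for $t'>t$. This proves the first claim. The outputs of the units then force $V_{t,i}=y_{t,i}$ for $i\in K(y_t)$, and Lemma~\ref{lem:G} gives the second.
\end{proof}

\section{Quantum query complexity of sparse games}

In this section some wires of a network are \emph{optional}. Each of them is tied to one bit of an input $z$ and is present iff that bit is $1$. We write $\cN(z)$ for the resulting network.

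A \emph{block of width $w$} consists of $w$ OR gates called \emph{tails} and $w$ other gates called \emph{heads}. All arguments of its tails are optional, and are heads of the same block. In our networks the blocks are disjoint and contain all optional wires.

The next lemma stores many inputs in a network at little cost in gates.

\begin{lemma}\label{lem:mux}
Let $\cN$ have $c\ge2$ blocks of width $w$, and let $T\le c$. By adding $O(c^{1+\delta}w\log c)$ gates of rank $0$ and fixed wires, one can obtain a network $\cN^*$ with $O(\log c)$ address inputs and the following properties.
\begin{enumerate}
\item Every optional wire is replaced by $T$ optional wires, tied to the corresponding bits of $T$ inputs $z^1,\dots,z^T$. They lie in one block of width $O(c^{1+\delta}w)$. The largest number of optional arguments of a gate grows by a factor of at most $T$.
\item For each $t$ there is an address under which the values of any solution of $\cN(z^t)$ extend to a solution of $\cN^*(z^1,\dots,z^T)$. Here the address inputs need no reasons.
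\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $\nu>2$ with $\nu/(\nu-2)\le1+\delta$. Let $M$ be the least power of two with $M^{\nu-2}\ge\nu c$. Squared Euclidean norms in $[M]^\nu$ take at most $\nu M^2$ values, so there are distinct $e_1,\dots,e_c\in[M]^\nu$ of equal norm. The group $X=\ZZ_{2M}^\nu$ has $O(c^{1+\delta})$ elements. Choose distinct addresses $a_1,\dots,a_T\in X$.

The new tails and heads are indexed by $X\times[w]$. An optional wire between tail $\xi$ and head $\zeta$ of block $i$ is replaced, for each $t$, by a wire between the new tail $(a_t+e_i,\xi)$ and the new head $(a_t-e_i,\zeta)$. This wire is tied to $z^t$.

Suppose that a wire made for $t'$ and block $k$ joins a tail $(a_t+e_i,\cdot)$ to a head $(a_t-e_j,\cdot)$. Then $2e_k=e_i+e_j$ in $X$. The coordinates of both sides lie in $[2,2M]$, so equality holds in $\ZZ^\nu$. Since the norms are equal,
\begin{equation}\label{eq:induced}
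i=j=k\quad\text{and}\quad t'=t .
\end{equation}
In particular, all new wires are distinct.

Under the address $a$, the new head $(a-e_i,\zeta)$ copies head $\zeta$ of block $i$, and the other new heads are $0$. Tail $\xi$ of block $i$ now copies the new tail $(a+e_i,\xi)$. Both maps translate an array indexed by $X$. Each is implemented by $\nu\log(2M)$ layers of selectors $(\alpha\land p)\lor(\neg\alpha\land p')$, with one layer for each address bit $\alpha$. Once $\alpha$ has a value, a selector can take the value of its selected argument, with reasons that lead only to that argument and to $\alpha$.

Set $a=a_t$ and pass the values of a solution of $\cN(z^t)$ along the selected paths. By \eqref{eq:induced}, the arguments of the new tail $(a_t+e_i,\xi)$ are copies of the arguments of the old tail in $\cN(z^t)$, together with heads that the address forces to $0$. So the old reasons can be retained. Each old arc from a tail to a head becomes a path through gates of rank $0$. All side branches of these paths end at address inputs or constants. Hence \eqref{eq:cycle} is preserved.
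\end{proof}

Put $\alpha_d=\frac32-\frac1{2^{d+1}-2}$. Thus $\alpha_2=4/3$, $\alpha_3=10/7$, and $\alpha_d\to3/2$.

\begin{theorem}\label{th:sparse}
For every $d\ge2$ and $\varepsilon>0$ we have $Q_d(n,m)=\Omega(m^{1-\varepsilon})$ for $m\le n^{\alpha_d}$. For every $\varepsilon>0$ there is a constant $d$ such that this bound holds for $m\le n^{3/2}$.
\end{theorem}
\begin{proof}
Let $T_1$ be a large power of $B$, and let $r_k=T_{k+1}=T_k^2$. For $k\le d-1$ define
\[
f_0=\XOR_{T_1},\qquad f_k=\XOR_{T_k}\circ G_{r_k}\circ f_{k-1}.
\]
We construct random networks $\cN_k$ with ranks at most $k$ and at least $T_{k+1}$ blocks. For each $z$ in the domain of $f_k$, the network $\cN_k(z)$ will have a solution with output $f_k(z)$, except with probability $T_1^{-\omega(1)}$.

The network $\cN_0$ has $T_1$ blocks of width $1$, one for each input bit. Their heads are the constant $1$, and a parity circuit reads their tails.

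The network $\cN_k$ is a dispatcher with $T=T_k$, whose registers have rank $k$ and whose units are copies of $\cN_{k-1}^*$. Input number $t$ of unit $(x,l)$ is the input of the copy $(t,x-h_t)$ of $f_{k-1}$. Each address bit of this unit is the OR of the gates $A^x_{t,l}$ for which that bit of $a_t$ is $1$. Each unit contributes one block, so there are at least $r_k=T_{k+1}$ blocks.

\emph{The solution.} Let $y_{t,i}$ be the values of the copies of $f_{k-1}$. By a union bound we may assume that $\cN_{k-1}$ has the required solution on each of their inputs, and that every needed pair owns a unit. For $t=1,\dots,T_k$ do the following.
\begin{itemize}
\item[(a)] Give the value $1$ to the registers of the needed pairs $(t,i)$. By Lemma~\ref{lem:disp}, the units they own are forced to the address $a_t$. Install in these units the solutions from Lemma~\ref{lem:mux}. This forces $\out_t$ and all $\need_{t,i}$, which supplies the reasons of the registers just set.
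\item[(b)] The remaining registers of stage $t$ are now forced to $0$. Give them this value.
\end{itemize}
A gate always keeps the reasons it first received. At the end the output is forced to $f_k(z)$.

No arc leads to a later part of this procedure, and the reasons of part (b) lie in part (a). So no false register of rank $k$ lies on a cycle, and every cycle through a register of rank $k$ satisfies \eqref{eq:cycle}. Every other cycle lies inside one unit and satisfies \eqref{eq:cycle} by Lemma~\ref{lem:mux}.

\emph{The size.} We count up to factors $T_1^{O(\delta)}$, where the constant in the exponent depends only on $d$. By induction, $\cN_k$ has $T_{k+1}$ blocks of width $T_1\cdots T_k$. Its number of gates and fixed wires is $T_1\cdots T_{k+1}=T_1^{2^{k+1}-1}$. Passing from $k-1$ to $k$ multiplies the number of optional wires by $T_k^3$, so there are $T_1^{3\cdot2^k-2}$ of them. By (F1), (F2) and Lemma~\ref{lem:G}, $Q(f_k)$ is also at least $T_1^{3\cdot2^k-2}$. For $k=d-1$ the ratio of the exponents $3\cdot2^k-2$ and $2^{k+1}-1$ is $\alpha_d$.

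Choose the largest $T_1$ for which the game made from $\cN_{d-1}$ has at most $m^{1/\alpha_d}\le n$ positions and at most $m$ possible moves. Pad it with isolated positions. To compute $f_{d-1}$, draw the shifts and run an optimal algorithm for the resulting set of possible moves. Each entry of $\Gamma$ is a constant or an input bit. Hence $Q_d(n,m)=\Omega(Q(f_{d-1}))=\Omega(m^{1-O(\delta)})$, and the first claim follows.

For the second, apply the first with $\lfloor m^{2\alpha_d/3}\rfloor$ moves and a large $d$.
\end{proof}

In the \emph{adjacency list model}, each position has an unordered array of known length that lists its legal moves. A query returns one entry. The algorithm of \cite{kk} solves acyclic games in this model with $O(n^{3/2}\log n)$ queries.

\begin{corollary}\label{cor:lists}
For every $d\ge2$ and $\varepsilon>0$, solving games with $n$ positions and $d$ priorities takes $\Omega(n^{1+\alpha_d/2-\varepsilon})$ quantum queries to adjacency lists.
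\end{corollary}
\begin{proof}
Take the largest $\cN_{d-1}$ whose game has at most $n/2$ positions. Each gate has at most $D=T_1\cdots T_{d-1}\le n^{\alpha_d-1}$ optional arguments. Add $\lfloor n/4\rfloor$ constant gates $0$. Replace each input bit by the OR of $\ell=\lfloor n/(4D)\rfloor$ bits, at most one of which is $1$.

An optional wire now occupies $\ell$ entries in the list of its tail. The $j$th entry is the move for that wire if the $j$th bit is $1$. Otherwise it is the move for a wire to a constant $0$, with different constants for different entries of one list. Solutions extend to this network, and each entry depends on at most one input bit. By (F1) and (F2), the number of queries is $\Omega(n^{\alpha_d-O(\delta)}\sqrt\ell)=\Omega(n^{1+\alpha_d/2-O(\delta)})$.
\end{proof}

\section{Quantum query complexity of dense games}

In a matrix, a move cannot be hidden by its place in a list. Its endpoint must itself be hard to find, which rules out the rigid wiring of Lemma~\ref{lem:mux}. We use random wiring instead, and we use the ranks to settle competition between the stages.

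Keep the parameters $T$, $r=T^2$, $s$ and $L$ of the dispatcher. Put $\ell=2\lceil r^{3/2+3\delta}\rceil$, and fix an odd constant $J>8/\delta$. We shall build a network for
\[
F=\XOR_T\circ G_r\circ G_r\circ\Half_\ell .
\]
An input of $F$ consists of $\ell$-bit strings indexed by triples $(t,i,j)$. Let $p_{t,i,j}\in[\ell]$ be the place of the unique $1$ in such a string.

A \emph{row} is a triple $v=(x,l,j)$, regarded as input $j$ of unit $(x,l)$. A \emph{column} is a triple $u=(t,c,y)\in[T]\times[J]\times[\ell]$, with \emph{stage} $t$ and \emph{layer} $c$. Choose independent uniform shifts $\sigma_{t,v,c}$ modulo $\ell$, and put
\[
\col(t,v,c)=(t,\;c,\;p_{t,x-h_t,j}+\sigma_{t,v,c}),
\]
with the last coordinate reduced into $[\ell]$. The \emph{word} $W(t,v)$ has $O(\log r)$ bits and three parts:
\begin{itemize}
\item the \emph{value bit}, which is $\Half_\ell$ of the string $(t,x-h_t,j)$;
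\item the names of the $J$ columns $\col(t,v,c)$, encoded by nonzero strings;
\item the \emph{label} of $t$, which consists of the binary digits of $t$, padded to a common length, followed by their complements.
\end{itemize}
For $t'\ne t$, some place holds a $1$ in the label of $t$ and a $0$ in the label of $t'$.

Besides the dispatcher, the network has the following parts.
\begin{itemize}
\item \emph{Rows.} The gate $\Read(v,c,b)$ is the OR of $\On(\col(t,v,c))$ over those $t$ for which bit $b$ of $W(t,v)$ is $1$. The gate $\Bit(v,b)$ is the majority of $\Read(v,c,b)$ over $c\in[J]$, written as a monotone DNF. It is forced whenever a majority of these gates have a common value.
\item \emph{Units.} A unit applies the circuit of Lemma~\ref{lem:G} to the $\Bit$ gates for the value bits of its $r$ rows. The result is $O^x_l$. The unit also masks the word $\Bit(v,\cdot)$ of its $j$th row by a bitwise AND with its gate $\need_j$. It collects the nonzero masked words in a list of length $s$, padded with zeros.
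\item \emph{Stages.} Stage $t$ masks the list of each unit $(x,l)$ by $\need_{t,x-h_t}\land A^x_{t,l}$. For each column $u$ of stage $t$ it computes a gate $\Req(u)$, which says that $u$ is named in one of these masked lists.
\item \emph{Columns.} Let $u$ have stage $t$ and layer $c$. The gate $\Free(u)$ is the AND of $\neg\Bit(v,b)$ over all rows $v$ with $\col(t,v,c)=u$ and all label places $b$ where the label of $t$ is $0$. Finally, $\On(u)=\Req(u)\land\Free(u)$.
\end{itemize}
The registers and the $\On$ gates of stage $t$ have rank $2(T-t)+1$. The $\Free$ gates of stage $t$ have rank $2(T-t)+2$. Thus earlier stages have higher ranks.

A unit collects its list with a sorting network \cite{batcher}, using $\tilde O(r)$ gates. A stage receives $rLs\le\ell$ words. It computes the gates $\Req$ with $\tilde O(\ell)$ gates: sort the names received together with the names of all its columns, compare neighbours, and sort back. These circuits are acyclic, so they are forced once all their inputs are. In total there are
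\begin{equation}\label{eq:size}
\tilde O(r^2L+T\ell)=\tilde O(r^{2+3\delta})
\end{equation}
gates.

Only the arguments of the gates $\Read$ and $\Free$ depend on the input. The equation $\col(t,v,c)=u$ is tested by one input bit, and if it holds then it determines $W(t,v)$. So, given the shifts, each entry of the matrix of the game is a constant or an input bit.

Fix an input in the domain of $F$, and assume that every needed pair owns a unit. A row $(x,l,j)$ is \emph{active in stage $t$} if a pair $(t,i)$ owns $(x,l)$ and $j\in K(y)$, where $y$ is the input of the inner copy $(t,i)$ of $G_r$. Each row is active in at most one stage, and each stage has at most $s^2$ active rows. We use three more terms.
\begin{itemize}
\item A column is \emph{wanted} if it equals $\col(t,v,c)$ for a row $v$ active in stage $t$.
\item Layer $c$ is \emph{clean} for $v$ if $\col(t,v,c)$ is unwanted for every stage $t$ in which $v$ is not active.
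\item Let $v$ be active in stage $t$. Layer $c$ is \emph{good} for $v$ if it is clean for $v$ and $\col(t,v,c)\ne\col(t,v',c)$ for all rows $v'$ active in other stages. We then also call the column $\col(t,v,c)$ good.
\end{itemize}

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, every row has a majority of clean layers and every active row has a majority of good layers.
\end{lemma}
\begin{proof}
The active rows do not depend on the shifts $\sigma$. The columns $\col(t,v,c)$ are independent, and each is uniform among $\ell$ choices. So a layer fails to be clean for $v$ with probability at most $Ts^2/\ell\le r^{-\delta}$. For an active $v$, it fails to be good with probability at most $2r^{-\delta}$. Different layers are independent. Hence a row fails with probability at most $2^J(2r^{-\delta})^{J/2}=O(r^{-4})$, and there are only $r^2L$ rows.
\end{proof}

\begin{lemma}\label{lem:solution}
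If the event of Lemma~\ref{lem:good} holds, then the network has a solution whose output is the value of $F$.
\end{lemma}
\begin{proof}
We assign values in steps $1,\dots,T$, followed by a final step. As before, a gate keeps the reasons it first received. We give the value $0$ to $\On(u)$ or $\Free(u)$ only when $u$ is unwanted. After step $t$, all registers of stages up to $t$ will have their correct values, and $\On(u)=0$ for all unwanted columns $u$ of these stages.

\emph{Step $t$, part} (a). Give the value $1$ to the registers of the needed pairs of stage $t$, and to $\On(u)$ for the good columns $u$ of stage $t$. Call these gates the \emph{assumptions}. Every other gate gets its value by being forced.

Let $v$ be active in stage $t$. Its good layers force $\Bit(v,b)=1$ wherever $W(t,v)$ has a $1$. Now let $c$ be good for $v$, and consider the unwanted column $u'=\col(t',v,c)$ for $t'\ne t$. If $t'<t$, then $\On(u')=0$ already. If $t'>t$, take a label place $b$ that is $1$ for $t$ and $0$ for $t'$. Then $\Bit(v,b)=1$ forces $\Free(u')=0$ and $\On(u')=0$. It follows that the good layers force $\Bit(v,b)=0$ wherever $W(t,v)$ has a $0$. Thus every row active in stage $t$ reads its word.

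By Lemma~\ref{lem:G}, in each unit owned by a pair of stage $t$ the output and all $\need$ gates are forced. Hence so are all its masked words and its list. By Lemma~\ref{lem:disp}, the gates $\out_t$ and $\need_{t,i}$ are forced, and so are all masks $\need_{t,x-h_t}\land A^x_{t,l}$. The nonzero entries of the masked lists are exactly the words of the rows active in stage $t$. Therefore $\Req(u)$ is forced for every column $u$ of stage $t$, and it is $1$ iff $u$ is wanted.

The assumed registers now have their reasons. An assumption $\On(u)$ has the reason $\Req(u)$. Its second reason, $\Free(u)$, is supplied in the final step.

\emph{Step $t$, part} (b). The other registers of stage $t$ are forced to $0$. So are the gates $\On(u)$ of the unwanted columns of stage $t$ that have no value yet. Give them these values.

\emph{Final step.} The output is forced to the value of $F$. If a row $v$ is never active, its clean layers now force all $\Bit(v,b)$ to $0$. Let $u$ be a good column of stage $t$ and layer $c$. Every row $v$ with $\col(t,v,c)=u$ is either never active or active in stage $t$. In both cases $\Bit(v,b)=0$ at the places where the label of $t$ is $0$. Hence $\Free(u)$ is forced to $1$, and all assumptions have their reasons.

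It remains to check \eqref{eq:cycle}. Call the arc $\On(u)\to\Free(u)$ of a good column a \emph{jump}. Jumps are the only arcs that lead to a later step or part.

A cycle without jumps lies within one part. It contains an assumption, because every other gate received its value after its reasons. So it lies in part (a) of some step $t$. The assumptions there are true and have rank $2(T-t)+1$. The other gates of positive rank in this part belong to later stages and have smaller rank. Hence \eqref{eq:cycle} holds.

For a cycle with jumps, let $t$ be the earliest stage of a jump on it. The cycle contains a true gate $\Free(u)$ of rank $2(T-t)+2$. A false gate of at least this rank either belongs to an earlier stage or is a $\Free$ gate of stage $t$. In both cases it received its value before step $t$. The set of gates valued before step $t$ does not contain $\Free(u)$, and it can be left only by a jump of a stage earlier than $t$. So the cycle never enters this set, and \eqref{eq:cycle} holds again.
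\end{proof}

\begin{theorem}\label{th:dense}
For every $\varepsilon>0$ and $d=\lceil2n^{1/4}\rceil+1$,
\[
Q_d(n,n^2)=\Omega\big(n^{13/8-\varepsilon}\big).
\]
\end{theorem}
\begin{proof}
Take the largest power $T$ of $B$ for which the game made from the network has at most $n$ positions, and pad it to $n$ positions. By \eqref{eq:size}, $r^2\le n=\tilde O(r^{2+3\delta})$. The game has $2T+1\le d$ priorities, which do not depend on the input.

By Lemmas~\ref{lem:game}, \ref{lem:disp}, \ref{lem:good} and~\ref{lem:solution}, for every input in the domain of $F$ we have $\textsc{Win}(\Gamma)=F$ with probability $1-o(1)$ over the shifts. Each entry of $\Gamma$ is a constant or an input bit, so $Q_d(n,n^2)=\Omega(Q(F))$. Finally, (F1), (F2) and Lemma~\ref{lem:G} give
\[
Q(F)=\Omega\big(T\cdot r^{2-2\delta}\cdot\sqrt\ell\big)=\Omega\big(r^{13/4-2\delta}\big)=\Omega\big(n^{13/8-O(\delta)}\big).\qedhere
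\]
\end{proof}

\section{Quantum Algorithm}

We now show that some speedup remains for dense games with a fixed number of priorities. By (F5) it suffices to describe a classical algorithm that finds few legal moves and never repeats a query. We use Zielonka's recursion \cite{zielonka}, remove small dominions first as in \cite{jpz}, and detect them from short lists of moves as in \cite{ch}.

We work in the ordinary parity game on $2n+2$ vertices. Within a subgame $U$, the \emph{attractor} $\Attr_P(X)$ is the set of vertices from which player $P$ can force a visit to $X$. A nonempty set $W$ is a \emph{closed dominion} of $P$ if $\Attr_P(W)=W$ and $P$ can win from every vertex of $W$ while keeping the play in $W$. Put $\beta_d=2-2^{1-d}$, so that $\beta_1=1$ and $\beta_d=1+\beta_{d-1}/2$.

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(U,d)$, for a subgame $U$ with priorities below $d$}\label{algo}
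\begin{algorithmic}
\If{$d=1$} award $U$ to Even and \Return
\EndIf
\State $P\gets$ the player with the parity of $d-1$;\quad $P'\gets$ the opponent of $P$
\State $k\gets\lceil n^{\beta_{d-1}/2}\rceil$
\Loop
  \If{$P'$ has a closed dominion of size at most $k$ in $U$}
    \State $W\gets$ the lexicographically first such dominion
  \Else
    \State $A\gets\Attr_P(\text{vertices of priority }d-1)$
    \State $W\gets\Attr_{P'}(\text{vertices awarded to $P'$ by }\textsc{Solve}(U\setminus A,d-1))$
    \If{$W=\emptyset$} award $U$ to $P$ and \Return
    \EndIf
  \EndIf
  \State award $W$ to $P'$;\quad $U\gets U\setminus W$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:algo}
For every fixed $d\ge2$ we have $Q_d(n,m)=O\big(\sqrt{m\,n^{\beta_d}\log n}\big)$. If infinite plays are instead declared draws, the outcome can be found with $O(\sqrt{nm\log n})$ quantum queries.
\end{theorem}
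\begin{proof}
Correctness is that of Zielonka's recursion. Each nonempty $W$ is a closed dominion of $P'$, and removing it does not change the winners elsewhere. If $W$ is empty, then $P$ wins all of $U$.

Let $Y$ be a shrinking set of vertices whose successive values depend only on the game. To \emph{track} a vertex with threshold $k$, scan its possible successors in a random order, skipping those outside $Y$. Pause whenever $k+1$ of the successors found are still in $Y$. At all times we then know either all its successors in $Y$ or that there are more than $k$ of them. The successor that is $j$th from the last to leave $Y$ is found only if at most $k$ of the $j-1$ later ones precede it in the random order. This has probability at most $(k+1)/j$. So tracking finds $O((k+1)\log n)$ moves in expectation. Predecessors are tracked in the same way.

To compute an attractor, track the opponent's vertices with threshold $0$ in the complement of the growing set. For each vertex of the attracting player, test the moves to new members until one is found. This finds $O(n\log n)$ moves in expectation. A game with draws is solved by the attractors of the two sinks, which proves the second claim.

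During one call of Algorithm~\ref{algo}, track with threshold $k$ the successors in $U$ of the vertices of $P$. Likewise track, for all vertices, their predecessors in $U$ that belong to $P'$. In a closed dominion of $P'$ of size at most $k$, all these lists have length at most $k$. When the lists of a set $W$ of size at most $k$ are this short, they show all moves within $W$, all moves of $P$ out of $W$, and all moves of $P'$ into $W$. A vertex of $P$ with all its successors in $W$ also has a short list. So small closed dominions are recognized without further queries.

Every pass through the second branch, except the last, removes more than $k$ vertices. The expected number $M_d$ of moves found therefore satisfies $M_1=0$ and
\[
M_d=O(nk\log n)+O(n/k)\cdot(M_{d-1}+n\log n).
\]
Hence $M_d=O(n^{\beta_d}\log n)$, and (F5) completes the proof.
\end{proof}

Theorem~\ref{th:algo} bounds queries only, not running time. For a full matrix it gives $\tilde O(n^{2-2^{-d}})$ queries. For B\"uchi games, Theorems~\ref{th:sparse} and~\ref{th:algo} place the onset of a polynomial quantum speedup between $m=n^{4/3}$ and $m=n^{3/2}$. For a full matrix and unrestricted priorities, the exponent lies between $13/8$ and $2$. We leave the exact values open.

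\end{document}
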